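# A Viscosity Projection and Contraction Method for Pseudomonotone Variational Inequality and Split Common Fixed Point Problems under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We seek a solution of a pseudomonotone variational inequality that also solves a split common fixed point problem for demicontractive mappings in Hilbert spaces. Every operator except the metric projection may be evaluated with an unbiased random error that does not die out. We assume solvability, uniform continuity of the cost operator on bounded sets, and the usual demiclosedness conditions. Our method uses one projection and seven noisy evaluations per iteration, with no line search. Given any superlinear moment condition on the errors, its parameters can be chosen so that it converges in norm, almost surely, to the solution selected by a strongly monotone operator. A first moment is not enough for any method. If the errors have a moment of order $p\in(1,2]$ and the cost operator is Lipschitz on bounded sets, suitable parameters also give an averaged squared residual of order $N^{-(1-1/p)}\log^2N$ almost surely. No method improves this exponent on the whole problem class.

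**Keywords:** variational inequalities; pseudomonotone; split common fixed point; stochastic approximation; heavy tails; strong convergence

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $\Omega\subset H_1$ is nonempty, closed and convex. For $A:H_1\to H_1$, the Variational Inequality Problem (VIP) is to

$$\text{find } x\in\Omega \text{ such that } \langle Ax,y-x\rangle\ge0\quad\forall y\in\Omega. \tag{1}$$

We write $\mathcal S$ for its solution set. The operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H_1$.

The extragradient method of Korpelevich [1] projects onto $\Omega$ twice per iteration. The projection and contraction method of He [2] projects only once:

$$\begin{cases}y_n=P_\Omega(x_n-\beta Ax_n),\\ \Theta_n=x_n-y_n-\beta(Ax_n-Ay_n),\\ x_{n+1}=x_n-\gamma_n\Theta_n,\end{cases}\tag{2}$$

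with $\gamma_n$ proportional to $\langle\Theta_n,x_n-y_n\rangle/\|\Theta_n\|^2$. Norm convergence is usually obtained by adding a viscosity or steepest descent term, following Moudafi [3] and Yamada [4].

Let $T:H_1\to H_1$ and $U:H_2\to H_2$ be demicontractive, and let $D:H_1\to H_2$ be bounded and linear. Jolaoso and Aphane [5] studied the set

$$\Gamma=\{x\in\mathcal S: Tx=x,\ U(Dx)=Dx\}.$$

Their main theorem states that an inertial variant of (2) with a line search converges strongly to the point $\bar x$ determined by

$$\bar x\in\Gamma,\qquad \langle G\bar x,x-\bar x\rangle\ge0\quad\forall x\in\Gamma. \tag{3}$$

Their $G$ is a combination of a strongly monotone operator and a contraction, scaled so that $I-G$ is a contraction. Their $A$ is pseudomonotone and weakly sequentially continuous. The proof also uses uniform continuity of $A$ and demiclosedness of $I-T$ and $I-U$. Later papers treat non-Lipschitz or quasimonotone operators [6–8] and other split schemes [9]. All of them use exact operator values.

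When the operators are expectations or measurements, only noisy values are available. In finite dimension and with finite variance, the following is known.

Almost sure convergence was proved by Koshal et al. [10] for monotone problems, and by Kannan and Shanbhag [11] under strengthened forms of pseudomonotonicity. Iusem et al. [12,13] handled plain pseudomonotonicity, for Lipschitz or Hölder operators, with growing batches of samples. Hsieh et al. [14] and Pethick et al. [15] avoided such batches under Minty-type conditions. The first of these two papers treats unconstrained Lipschitz problems. The second needs an oracle that is Lipschitz in the mean and accepts the same sample at two points.

For errors with only a $p$-th moment, Sadiev et al. [16] gave high-probability bounds over a fixed horizon for unconstrained problems. These include the exponent $1-1/p$ for a single star-cocoercive operator, which corresponds to a single demicontractive mapping. Stochastic fixed point iterations have been studied with summable errors in Hilbert spaces [17], for nonexpansive mappings in finite dimension [18], and with Halpern anchoring for convex minimization [19].

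To our knowledge, no existing result solves (3) under persistent noise. There are three obstacles:

(i) The line search and the adaptive stepsizes of [5] are nonlinear in the operator values, so unbiased errors produce biased steps.

(ii) Without a line search, $-\Theta_n$ need not point towards $\mathcal S$ when $A$ is not Lipschitz. The defect vanishes at an unknown rate and may outweigh the viscosity term.

(iii) Neither compactness nor second moments are available.

This paper overcomes them. Its contributions are as follows.

- Theorem 1 obtains the limit (3) of [5], almost surely and in norm, when $A,T,U,D,D^*$ and $G$ are all noisy. It places no assumption on the operators beyond those used in [5]. The algorithm needs no batches, no modulus of continuity and no demicontractivity constant.
- A convex moment condition on the errors suffices for convergence if and only if it is superlinear (Corollary 1 and Theorem 4).
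- If $A$ is Lipschitz on bounded sets and the errors have a moment of order $p\in(1,2]$, the strongly convergent iterates can be tuned to have a residual rate that is optimal up to logarithms (Theorems 2 and 5).

Obstacle (ii) is handled by updating $\gamma_n$ with a projected online gradient step [20], which also resembles Page's cumulative sum statistic [21]. Online learning of stepsizes was used for stochastic minimization in [22]. Here it replaces the line search and protects the viscosity term. We also borrow two-time-scale averaging [23] and expanding truncations [24].

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. The projection $P_\Omega$ is nonexpansive and satisfies

$$\langle x-P_\Omega x,P_\Omega x-y\rangle\ge0\quad\forall x\in H_1,\ y\in\Omega. \tag{4}$$

The natural residual of (1) is $r(x)=\|x-P_\Omega(x-Ax)\|$.

**Definition 1.** A mapping $T$ with a fixed point is *$\kappa$-demicontractive*, where $\kappa\in[0,1)$, if $\|Tx-u\|^2\le\|x-u\|^2+\kappa\|x-Tx\|^2$ for all $x$ and all fixed points $u$. Equivalently,

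$$\langle x-Tx,x-u\rangle\ge\tfrac{1-\kappa}{2}\|x-Tx\|^2. \tag{5}$$

We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

By (5), the fixed point set of a demicontractive mapping is an intersection of closed half-spaces, and the mapping is bounded on bounded sets. A mapping that is uniformly continuous on bounded sets is also bounded on them.

**Lemma 1** ([25]). *For $x\in H_1$ and $\beta\in(0,1]$, we have $r(x)\le\|x-P_\Omega(x-\beta Ax)\|/\beta$.*

**Lemma 2** ([26]). *Let $A$ be continuous and pseudomonotone. A point $x\in\Omega$ lies in $\mathcal S$ if and only if $\langle Ay,y-x\rangle\ge0$ for all $y\in\Omega$. In particular, $\mathcal S$ is closed and convex.*

The next argument is standard; compare [27].

**Lemma 3.** *Let $A$ be pseudomonotone and uniformly continuous on bounded sets, and suppose that*

$$u_n\in\Omega,\quad u_n\rightharpoonup u,\quad Au_n\to0\quad\Longrightarrow\quad Au=0. \tag{6}$$

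*If $x_n\rightharpoonup x$ and $r(x_n)\to0$, then $x\in\mathcal S$.*

**Proof.** Put $u_n=P_\Omega(x_n-Ax_n)$. Then $u_n-x_n\to0$, $Au_n-Ax_n\to0$ and $u_n\rightharpoonup x\in\Omega$. If $\liminf\|Au_n\|=0$, then $Ax=0$ by (6), and we are done.

Otherwise, fix $y\in\Omega$. By (4), $\langle Ax_n,y-u_n\rangle\ge\langle x_n-u_n,y-u_n\rangle\to0$. Hence $t_n=\max\{0,\langle Au_n,u_n-y\rangle\}\to0$. The points $y_n'=y+t_nAu_n/\|Au_n\|^2$ converge to $y$ and satisfy $\langle Au_n,y_n'-u_n\rangle\ge0$. Pseudomonotonicity gives $\langle Ay_n',y_n'-u_n\rangle\ge0$. In the limit, $\langle Ay,y-x\rangle\ge0$, and Lemma 2 applies. □

**Lemma 4.** *Let $u_{i+1}=(1-s_i)u_i+s_ip_i+\zeta_i$ for $m\le i<n$, with $s_i\in[0,1]$. Put $\Pi=\prod_{i=m}^{n-1}(1-s_i)$. Then*

$$\|u_n\|\le\Pi\|u_m\|+(1-\Pi)\max_{m\le i<n}\|p_i\|+\max_{m\le j<n}\Big\|\sum_{i=j}^{n-1}\zeta_i\Big\|.$$

**Proof.** With $\pi_i=\prod_{j=i+1}^{n-1}(1-s_j)$, we have $u_n=\Pi u_m+\sum\pi_is_ip_i+\sum\pi_i\zeta_i$ and $\sum\pi_is_i=1-\Pi$. The numbers $\pi_i$ increase to $\pi_{n-1}=1$. Summation by parts therefore writes $\sum\pi_i\zeta_i$ as a convex combination of the sums $\sum_{i=j}^{n-1}\zeta_i$. □

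The following is a martingale form of Chung's truncation argument [28]. All random vectors are taken to be strongly measurable.

**Lemma 5.** *Let $X_n$ be Hilbert-valued martingale differences with $\sum\mathbb E\min\{\|X_n\|,\|X_n\|^2\}<\infty$. Then $\sum X_n$ and $\sum\|X_n\|^2$ converge almost surely.*

**Proof.** Let $X_n'=X_n\mathbf 1_{\{\|X_n\|\le1\}}$ and $X_n''=X_n-X_n'$. Write $\mathbb E_n$ for conditioning on the past. Then

$$X_n=(X_n'-\mathbb E_nX_n')+(X_n''-\mathbb E_nX_n'').$$

The first terms sum to a martingale bounded in $L^2$, and the second are absolutely summable in $L^1$. Finally, $\sum\min\{\|X_n\|,\|X_n\|^2\}<\infty$ almost surely, which forces $\sum\|X_n\|^2<\infty$. □

**Definition 2.** A *weight* is a concave, nondecreasing, unbounded function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $1+\varphi(st)\le(1+\varphi(s))(1+\varphi(t))$. We write $\Phi(t)=t\varphi(t)$.

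Examples are $\varphi(t)=t^{p-1}$ with $1<p\le2$, and $\varphi(t)=\log(1+t)$.

**Lemma 6.**

(i) *Every weight satisfies*

$$t\le1+\frac{\Phi(t)}{\varphi(1)},\qquad \Phi(s+t)\le4\Phi(s)+4\Phi(t),\qquad \Phi(st)\le(s+\Phi(s))(t+\Phi(t)).$$

(ii) *For $s>0$ and $t\geq 0$, we have $\min\{st,s^2t^2\}\le s\Phi(t)/\varphi(1/s)$.*

(iii) *If $\Psi\ge0$ and $\Psi(t)/t\to\infty$, then some weight satisfies $\Phi\le\Psi+\mathrm{const}$.*

**Proof.** Part (i) follows from the definition and $\Phi(2t)\le4\Phi(t)$. For (ii), use $\varphi(t)\ge\varphi(1/s)$ if $st\ge1$, and $\varphi(t)\ge st\,\varphi(1/s)$ otherwise.

For (iii), choose $0=u_0<u_1<\cdots$ with nondecreasing gaps, such that $\Psi(t)\ge(k+1)t$ whenever $k\ge1$ and $\log(1+t)\ge u_k$. Let $\psi$ be piecewise linear with $\psi(u_k)=k$, and put $\varphi(t)=\psi(\log(1+t))$. Since $\psi$ is concave, it is subadditive, so $\varphi(st)\le\varphi(s)+\varphi(t)$. Thus $\varphi$ is a weight. Moreover, $\Phi(t)\le\Psi(t)$ when $\log(1+t)\ge u_1$. □

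## 3. Results

We make the following assumptions on the problem.

- **(A1)** $A$ is pseudomonotone, uniformly continuous on bounded sets, and satisfies (6).
- **(A2)** $T$ and $U$ are $\kappa$-demicontractive, and $I-T$ and $I-U$ are demiclosed at zero.
- **(A3)** $D$ is bounded and linear, and $\Gamma\ne\emptyset$.
- **(A4)** $G:H_1\to H_1$ is continuous and bounded on bounded sets, and $\langle Gx-Gy,x-y\rangle\ge\sigma\|x-y\|^2$ for some $\sigma>0$.

Weak sequential continuity on $\Omega$ implies (6), and (A4) holds whenever $I-G$ is a contraction. Hence the setting of [5] is included. Since $\Gamma$ is closed and convex, (3) has a unique solution $\bar x$ [29, Chapter III].

When the value of an operator $B\in\{A,T,U,D,D^*,G\}$ is requested at a point $u$, the answer is $\widehat Bu=Bu+\xi$. Let $\mathcal G$ be the σ-algebra of everything observed before this answer. We assume:

- **(N)** For a weight $\varphi$ and a nondecreasing function $\Lambda:[0,\infty)\to[0,\infty)$, every answer satisfies
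$$\mathbb E[\xi\mid\mathcal G]=0,\qquad \mathbb E[\Phi(\|\xi\|)\mid\mathcal G]\le \Lambda(\|u\|).$$

Conditional expectations are understood after restriction to the events $\{\|u\|\le M\}$. The function $\Lambda$ is unknown and may grow arbitrarily fast.

Choose deterministic sequences $s_n,\beta_n\in(0,1]$, $\ell_n,\delta_n>0$ and $\tau_n\ge0$, and put $a_n=\beta_n^3s_n$. We require:

- **(C1)** $\beta_n$ is nonincreasing and tends to $0$;
- **(C2)** $\sum s_n/\varphi(1/s_n)<\infty$;
- **(C3)** $\sum\delta_n=\infty$, $\delta_n=o(a_n\ell_n)$ and $\ell_n=o(\beta_n^2)$;
- **(C4)** $\tau_n=o(\delta_n)$.

In the algorithm, $g_n$ estimates $Ax_n$ and $v_n$ estimates $Dx_n$. We write $z_n=(x_n,v_n)\in H_1\times H_2$.

---

**Algorithm 1**

**Initialization:** Take $x_0,x_1\in H_1$ and $v_1\in H_2$. Set $g_1=0$, $\gamma_1=0$ and $R_1=1$.

**Step 1:** Using only past information, choose $\alpha_n\ge0$ with $\alpha_n\|x_n-x_{n-1}\|\le\tau_n$. Put

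$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_\Omega(x_n-\beta_ng_n).$$

**Step 2:** Compute

$$\widehat\Theta_n=x_n-y_n-\beta_n(g_n-\widehat Ay_n),\qquad \widehat q_n=\langle\widehat\Theta_n,x_n-y_n\rangle,$$

$$\widehat h_n=\widehat Dx_n-v_n,\qquad \widehat k_n=\|\widehat h_n\|\,\widehat{D^*}\big(\widehat h_n/\|\widehat h_n\|\big),$$

with $\widehat k_n=0$ if $\widehat h_n=0$.

**Step 3:** Compute

$$\begin{aligned}
x_n^+&=w_n-a_n\big(\gamma_n\widehat\Theta_n+x_n-\widehat Tx_n+\widehat k_n\big)-\delta_n\widehat Gx_n,\\
v_n^+&=v_n-a_n\big(v_n-\widehat Uv_n-\widehat h_n\big),\\
g_n^+&=(1-s_n)g_n+s_n\widehat Ax_n,\\
\gamma_{n+1}&=P_{[0,1]}\big(\gamma_n+s_n(\widehat q_n-\ell_n)\big).
\end{aligned}$$

**Step 4:** Let $z_n^+=(x_n^+,v_n^+)$. If $\max\{\|z_n^+\|,\|g_n^+\|\}\le R_n$, set $(z_{n+1},g_{n+1},R_{n+1})=(z_n^+,g_n^+,R_n)$. Otherwise *restart*: set $(z_{n+1},g_{n+1},R_{n+1})=(0,0,2R_n)$.

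---

**Remark 1.** Admissible parameters exist for every weight. Choose $t_k\in(0,1]$ with $\varphi(1/t_k)\ge2^k$, and let $\{s_n\}$ list each $t_k$ exactly $\lceil1/t_k\rceil$ times. Then (C2) holds and $\sum s_n=\infty$. For any sequence with these two properties, put

$$\beta_n=\Big(1+\sum_{i\le n}s_i\Big)^{-1/7},\qquad \ell_n=\beta_n^3,\qquad\delta_n=\beta_n^7s_n,\qquad\tau_n=\beta_n\delta_n. \tag{7}$$

The Abel–Dini theorem gives $\sum\delta_n=\infty$, so (C1)–(C4) hold. The single choice $s_n=1/n$ works for all moments of order $p>1$, so $p$ need not be known.

For $z=(x,v)$, define

$$\begin{aligned}F(z)&=\big(x-Tx+D^*(Dx-v),\ v-Uv-(Dx-v)\big),\\ \rho(z)^2&=\|x-Tx\|^2+\|v-Uv\|^2+\|Dx-v\|^2.\end{aligned}$$

Let $\bar z=(\bar x,D\bar x)$, $V(z)=\frac12\|z-\bar z\|^2$, $\rho_n=\rho(z_n)$ and $c=(1-\kappa)/2$. Also put

$$\Theta_n=x_n-y_n-\beta_n(g_n-Ay_n),\qquad q_n=\langle\Theta_n,x_n-y_n\rangle,\qquad e_n=g_n-Ax_n.$$

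By (4) and Lemma 2, $\langle\Theta_n,y_n-\bar x\rangle\ge0$, however poor the estimate $g_n$ may be. Together with (5), this gives

$$\langle\Theta_n,x_n-\bar x\rangle\ge q_n,\qquad\langle F(z),z-\bar z\rangle\ge c\rho(z)^2. \tag{8}$$

Collect the errors of iteration $n$ in the vector $\xi_n=(\xi_{n,1},\dots,\xi_{n,4})$, where

$$\begin{gathered}\xi_{n,1}=\widehat Ax_n-Ax_n,\qquad\xi_{n,2}=\widehat Ay_n-Ay_n,\qquad\xi_{n,3}=\widehat Gx_n-Gx_n,\\ \xi_{n,4}=\big(x_n-\widehat Tx_n+\widehat k_n,\ v_n-\widehat Uv_n-\widehat h_n\big)-F(z_n).\end{gathered}$$

Then $\widehat q_n=q_n+\beta_n\langle\xi_{n,2},x_n-y_n\rangle$ and

$$\begin{aligned}z_n^+-z_n={}&-a_nF(z_n)+\big(w_n-x_n-a_n\gamma_n\Theta_n-\delta_nGx_n,\ 0\big)\\&-a_n\xi_{n,4}-\big(a_n\beta_n\gamma_n\xi_{n,2}+\delta_n\xi_{n,3},\ 0\big).\end{aligned}\tag{9}$$

Let $\mathcal F_n$ be the history before the evaluations of iteration $n$. A *noise series* is a series with terms $s_n\lambda_n\xi_{n,j}$ or $s_n\langle\lambda_n,\xi_{n,j}\rangle$, where the scalar or vector coefficient $\lambda_n$ is $\mathcal F_n$-measurable.

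**Lemma 7.** *Let $M\in\mathbb N$. In a noise series, keep only the terms for which $z_n$, $g_n$ and $\lambda_n$ have norm at most $M$. The resulting series, and the series of squared norms of its terms, converge almost surely.*

**Proof.** On the event $\{\|z_n\|,\|g_n\|\le M\}$, all query points of iteration $n$ lie in a fixed ball. If $\xi'$ is the error in the evaluation of $D^*$, then

$$\widehat k_n-D^*(Dx_n-v_n)=D^*(\widehat Dx_n-Dx_n)+\|\widehat h_n\|\xi'.$$

For the last term, condition first on the history just before $D^*$ is evaluated. Assumption (N) and Lemma 6(i) then show that, on this event,

$$\mathbb E[\xi_n\mid\mathcal F_n]=0,\qquad\mathbb E[\Phi(\|\xi_n\|)\mid\mathcal F_n]\le K_M,$$

with a constant $K_M$. By Lemma 6(ii), the retained terms $X_n$ satisfy

$$\mathbb E\min\{\|X_n\|,\|X_n\|^2\}\le M^2K_M\,s_n/\varphi(1/s_n).$$

Now apply (C2) and Lemma 5. □

Only finitely many noise series occur below, among them those with $\lambda_n=1$. **From now on we fix an outcome for which Lemma 7 holds for all of them and all $M$.** Since $\varphi(1/s_n)\le\varphi(1)/s_n$, condition (C2) also gives $\sum s_n^2<\infty$.

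Call an integer interval $[m,n]$ *$M$-regular* if no restart occurs in iterations $m,\dots,n-1$ and $\|z_i\|,\|g_i\|\le M$ for $m\le i\le n$.

**Lemma 8.** *For each $M$ there are numbers $\eta_m\to0$ such that, on every $M$-regular interval $[m,n]$,*

$$V(z_n^+)\le V(z_m)-\sum_{i=m}^n\Big[a_i(c\rho_i^2+\gamma_iq_i)+\delta_i\langle Gx_i,x_i-\bar x\rangle-\tau_i\|x_i-\bar x\|\Big]+\eta_m, \tag{10}$$

$$\sum_{i=m}^na_i(\gamma_i-\theta)(q_i-\ell_i)\ge-\eta_m\qquad\text{for }\theta\in\{0,1\}, \tag{11}$$

$$\|g_n^+\|\le\max\Big\{\|g_m\|,\max_{m\le i\le n}\|Ax_i\|\Big\}+\eta_m. \tag{12}$$

**Proof.** On such intervals, $y_i$, $\Theta_i$, $q_i$, $F(z_i)$ and $Gx_i$ are bounded in terms of $M$. Moreover, $a_i,\delta_i,\tau_i=O(s_i)$. By Lemma 7, the sums over $[m,n]$ of $s_i^2(1+\|\xi_i\|^2)$ tend to $0$ as $m\to\infty$, uniformly in $n$. The same holds for noise series whose coefficients are bounded in terms of $M$.

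Insert (9) in the identity

$$V(z_i^+)=V(z_i)+\langle z_i^+-z_i,z_i-\bar z\rangle+\tfrac12\|z_i^+-z_i\|^2.$$

The errors in the inner product form noise series, and the last term is $O(s_i^2(1+\|\xi_i\|^2))$. Summing and using (8) gives (10).

Nonexpansiveness of $P_{[0,1]}$ gives

$$2s_i(\gamma_i-\theta)(\widehat q_i-\ell_i)\ge(\gamma_{i+1}-\theta)^2-(\gamma_i-\theta)^2-s_i^2(\widehat q_i-\ell_i)^2.$$

Multiply by $\beta_i^3$ and sum. By (C1) and summation by parts,

$$\sum_{i=m}^n\beta_i^3\big[(\gamma_{i+1}-\theta)^2-(\gamma_i-\theta)^2\big]\ge-\beta_m^3.$$

Also $s_i^2(\widehat q_i-\ell_i)^2=O(s_i^2(1+\|\xi_i\|^2))$. Replacing $\widehat q_i$ by $q_i$ on the left changes the sum by a segment of a noise series, because $\gamma_i$ is $\mathcal F_i$-measurable. This proves (11).

Finally, (12) is Lemma 4 with $p_i=Ax_i$ and $\zeta_i=s_i\xi_{i,1}$. □

Combining (10) with (11) for $\theta=0$ removes the possibly negative numbers $q_i$. On $M$-regular intervals we obtain

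$$V(z_n^+)\le V(z_m)-\sum_{i=m}^n\delta_i\Delta_i+2\eta_m, \tag{13}$$

where

$$\Delta_i=\frac{a_i}{\delta_i}\big(c\rho_i^2+\ell_i\gamma_i\big)+\langle Gx_i,x_i-\bar x\rangle-\frac{\tau_i}{\delta_i}\|x_i-\bar x\|.$$

**Lemma 9.** *There are only finitely many restarts. Consequently, $\{z_n\}$ and $\{g_n\}$ are bounded.*

**Proof.** Define

$$W(z)=\|Dx-v\|^2+\sigma\|x-\bar x\|^2-(1+\|G\bar x\|)\|x-\bar x\|.$$

By (A4), (C3) and (C4), $\Delta_i\ge W(z_i)$ for large $i$. The function $W$ is bounded below and tends to infinity with $\|z\|$. Choose $V_0\ge V(0)$ such that $W\ge0$ on $\{V>V_0\}$. Then choose $M$ such that $\|z\|\le M$ and $\|Ax\|\le M-1$ on $\{V\le V_0+1\}$.

Suppose that there are infinitely many restarts. Take an index $m$ immediately after a restart, so large that $R_m\ge M$ and

$$\eta_j\le\tfrac14,\qquad\Delta_j\ge W(z_j),\qquad\delta_j\inf W\ge-\tfrac12\qquad\forall j\ge m.$$

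We show by induction on $n\ge m$ that $[m,n]$ is $M$-regular and that $V(z_i)\le V_0+1$ on it. This holds for $n=m$, since $z_m=0$ and $g_m=0$.

Assume it for $n$. Let $j$ be the last index in $[m,n]$ with $V(z_j)\le V_0$. Then $\Delta_i\ge0$ for $j<i\le n$, so (13) on $[j,n]$ gives $V(z_n^+)\le V_0+1$. By (12) on $[m,n]$, $\|g_n^+\|\le M$. Hence no restart occurs in iteration $n$, and the claim holds for $n+1$.

Thus no further restart occurs, a contradiction. Boundedness follows because $R_n$ is eventually constant. □

**Lemma 10.** *We have $e_n\to0$. Moreover, if $\gamma_n\to0$ along a subsequence, then $r(x_n)\to0$ along that subsequence.*

**Proof.** By (C3), $\sum\beta_i^2s_i=\infty$. Fix $L>0$. For large $n$, let $m=m(n)$ be the largest index with $\sum_{i=m}^{n-1}\beta_i^2s_i\ge L$. Then $m\to\infty$ and

$$\sum_{i=m}^{n-1}a_i\le\beta_m(L+1)\to0.$$

The first line of (9) is $O(a_n)$, and its second line consists of terms of convergent noise series. Therefore

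$$\max_{m\le i\le n}\|x_i-x_n\|\to0. \tag{14}$$

Apply Lemma 4 with $u_i=g_i-Ax_n$, $p_i=Ax_i-Ax_n$ and $\zeta_i=s_i\xi_{i,1}$. Here $\Pi\le\exp(-L)$, and $\max_i\|p_i\|\to0$ by (14) and uniform continuity. Hence $\limsup\|e_n\|\le K\exp(-L)$, with $K$ independent of $L$. It follows that $e_n\to0$.

For the second assertion, let $\varepsilon>0$ and suppose that $r(x_n)\ge2\varepsilon$ on an infinite set $J$ of indices. It suffices to show that $\gamma_n\to1$ along $J$. Take $L=8/\varepsilon^2$ and put $t_i=\|x_i-y_i\|/\beta_i$. Lemma 1 gives

$$r(x_i)\le t_i+\|e_i\|. \tag{15}$$

The function $r$ is uniformly continuous on bounded sets. By (14) and (15), $t_i\ge\varepsilon$ for all $i\in[m,n]$ when $n\in J$ is large.

Since $A$ is bounded and uniformly continuous on bounded sets, there is a constant $K$ with $\|Ay_i-Ax_i\|\le\varepsilon/8+K\|x_i-y_i\|$. Thus $\|Ay_i-g_i\|\le\varepsilon/4+t_i/2$ for large $i$. On $[m,n]$ this gives

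$$q_i\ge\beta_i^2t_i\big(t_i-\|Ay_i-g_i\|\big)\ge\beta_i^2\varepsilon^2/4.$$

By (C3), $q_i-\ell_i\ge\beta_i^2\varepsilon^2/8$ on $[m,n]$ for large $n\in J$.

Let $j$ be the last index in $[m,n]$ with $\gamma_j=1$, and let $j=m$ if there is none. For $j\le i<n$ we have $\gamma_{i+1}<1$, so $\gamma_{i+1}\ge\gamma_i+s_i(\widehat q_i-\ell_i)$. The noise series $\sum s_i(\widehat q_i-q_i)$ converges. Hence

$$\gamma_n\ge\gamma_j+\frac{\varepsilon^2}{8}\sum_{i=j}^{n-1}\beta_i^2s_i-o(1).$$

Either $\gamma_j=1$, or $j=m$ and the middle term is at least $1$. In both cases $\gamma_n\ge1-o(1)$. □

We can now prove the main result.

**Theorem 1.** *Assume (A1)–(A4), (N) and (C1)–(C4). Then, almost surely, Algorithm 1 restarts only finitely often and*

$$\|x_n-\bar x\|\to0,\qquad\|v_n-D\bar x\|\to0,$$

*where $\bar x=P_\Gamma(I-G)\bar x$ is the unique solution of (3).*

**Proof.** By Lemma 9, (13) holds with a single $M$ and with $z_n^+=z_{n+1}$ on all sufficiently late intervals. Fix $\varepsilon>0$. We claim that there is $b>0$ such that, for large $n$,

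$$V(z_n)\ge\varepsilon\quad\Longrightarrow\quad\Delta_n\ge b. \tag{16}$$

If not, there is a subsequence along which $V(z_n)\ge\varepsilon$, $\limsup\Delta_n\le0$ and $x_n\rightharpoonup x$. Both $a_n/\delta_n$ and $a_n\ell_n/\delta_n$ tend to infinity, while the last two terms of $\Delta_n$ are bounded. Hence $\rho_n\to0$ and $\gamma_n\to0$ along the subsequence.

Lemmas 10 and 3 give $x\in\mathcal S$. Since $v_n-Dx_n\to0$, we have $v_n\rightharpoonup Dx$. Assumption (A2) then gives $Tx=x$ and $U(Dx)=Dx$, so $x\in\Gamma$. Along the subsequence, (A4) and (3) yield

$$\limsup\sigma\|x_n-\bar x\|^2\le\limsup\langle Gx_n,x_n-\bar x\rangle-\langle G\bar x,x-\bar x\rangle\le0.$$

Thus $x_n\to\bar x$ and $v_n\to D\bar x$ along it. This contradicts $V(z_n)\ge\varepsilon$ and proves (16).

If $V(z_n)\ge\varepsilon$ held for all large $n$, then (13), (16) and $\sum\delta_n=\infty$ would give $V(z_n)\to-\infty$. So $V(z_n)<\varepsilon$ infinitely often. Let $j=j(n)$ be the last such index not exceeding $n$. Then $j\to\infty$, and (13) on $[j,n]$ gives, for large $n$,

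$$V(z_{n+1})\le\varepsilon-\delta_j\inf W+2\eta_j.$$

Therefore $\limsup V(z_n)\le\varepsilon$. As $\varepsilon$ is arbitrary, $z_n\to\bar z$. □

The case $\theta=1$ of (11) gives a rate.

**Theorem 2.** *Assume (A1)–(A4), and let $A$ be Lipschitz on bounded sets. Let (N) hold with $\Phi(t)=t^p$, where $1<p\le2$. With $L_n=\log(n+2)$, take*

$$s_n=\frac1{n^{1/p}L_n},\quad\beta_n=L_n^{-1/6},\quad\ell_n=\frac{L_n^{2/3}}{n^{1-1/p}},\quad\delta_n=\frac1{nL_n},\quad\tau_n=o(\delta_n).$$

*Then, almost surely, $x_n\to\bar x$ and*

$$\frac1N\sum_{n=1}^N\big(r(x_n)^2+\rho(z_n)^2\big)=O\Big(\frac{\log^2N}{N^{1-1/p}}\Big),$$

*where the implied constant may depend on the outcome.*

**Proof.** We have $\sum s_n^p<\infty$ and $a_n\ell_n=1/(nL_n^{5/6})$. Thus (C1)–(C4) hold, and Theorem 1 applies.

Let $L$ be a Lipschitz constant of $A$ on a ball containing all $x_n$ and $y_n$. Fix $n_0$ beyond the last restart, with $\beta_{n_0}L\le1/4$. Below, sums run over $n_0\le n\le N$, and $K$ denotes constants independent of $N$. Put

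$$Q_n=\rho_n^2+\|x_n-y_n\|^2,\qquad E_N=1+\sum a_n\ell_n.$$

By Young's inequality,

$$q_n=\|x_n-y_n\|^2+\beta_n\langle Ay_n-Ax_n-e_n,x_n-y_n\rangle\ge\tfrac12\|x_n-y_n\|^2-\|e_n\|^2.$$

Inequality (11) with $\theta=1$ gives $\sum a_n\gamma_nq_n\ge\sum a_n(q_n-\ell_n)-K$. Since $\delta_n,\tau_n=O(a_n\ell_n)$, inequality (10) yields

$$\sum a_nQ_n\le K\Big(E_N+\sum a_n\|e_n\|^2\Big). \tag{17}$$

To bound $e_n$, consider a recursion $u_{n+1}=(1-s_n)u_n+s_np_n+\zeta_n$. Suppose that $u_n$ and $p_n$ are $\mathcal F_n$-measurable and bounded for our outcome, and that $\zeta_n$ is a sum of terms of noise series with bounded coefficients. Convexity of the squared norm gives

$$\|u_{n+1}\|^2\le(1-s_n)\|u_n\|^2+s_n\|p_n\|^2+2\langle(1-s_n)u_n+s_np_n,\zeta_n\rangle+\|\zeta_n\|^2.$$

By Lemma 7, it follows that

$$\sum s_n\|u_n\|^2\le K+\sum s_n\|p_n\|^2. \tag{18}$$

Define $\tilde x_1=x_1$ and $\tilde x_{n+1}=(1-s_n)\tilde x_n+s_nx_n$. Note that $\tilde x_{n+1}$ is $\mathcal F_n$-measurable. We apply (18) twice.

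First take $u_n=x_n-\tilde x_n$, so that $u_{n+1}=(1-s_n)u_n+x_{n+1}-x_n$. Then $s_np_n$ is the $H_1$-component of the first line of (9). We have $\|F(z_n)\|\le K\rho_n$ and $\|\Theta_n\|\le K\|x_n-y_n\|+\|e_n\|$, so

$$s_n\|p_n\|^2\le Ka_n(Q_n+\|e_n\|^2)+K\delta_n.$$

Next take $u_n'=g_n-A\tilde x_n$. It satisfies a recursion of the same form, with $\zeta_n=s_n\xi_{n,1}$ and

$$p_n'=Ax_n-A\tilde x_n-\frac{A\tilde x_{n+1}-A\tilde x_n}{s_n},\qquad\|p_n'\|\le2L\|u_n\|.$$

Since $\|e_n\|\le\|u_n'\|+L\|u_n\|$, these two applications and (17) give

$$\sum s_n\|e_n\|^2\le K\Big(E_N+\sum a_n\|e_n\|^2\Big).$$

As $a_n/s_n\to0$, the last sum can be absorbed on the left at the cost of a constant. Hence $\sum s_n\|e_n\|^2\le KE_N$. By (15) and (17),

$$\sum a_n\beta_n^2\big(r(x_n)^2+\rho_n^2\big)\le KE_N.$$

Finally, $E_N=O(L_N^{1/6})$, and $a_n\beta_n^2\ge N^{-1/p}L_N^{-11/6}$ for $n\le N$. □

Lemma 6(iii) and Remark 1 give the first consequence of Theorem 1.

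**Corollary 1.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be measurable with $\Psi(t)/t\to\infty$. There are parameters, depending only on $\Psi$, for which Algorithm 1 converges to $\bar x$ in norm almost surely whenever (A1)–(A4) hold and (N) holds with $\Psi$ in place of $\Phi$.*

Exact evaluations satisfy (N). In that case we reach the limit of [5, Theorem 1] with no line search and no knowledge of $\kappa$. Taking $T=I$, $U=I$, $D=0$ and $Gx=x-u$ gives a result for the VIP alone.

**Corollary 2.** *Let $A$ satisfy (A1), let $\mathcal S\ne\emptyset$, and let $u\in H_1$. Under (N) and (C1)–(C4), Algorithm 1 with these choices converges in norm to $P_{\mathcal S}u$ almost surely.*

## 4. Application

We consider the split null point problem of [5, Section 4] when the data can only be sampled. Let $H_1$ and $H_2$ be separable, and let $M_i:H_i\to2^{H_i}$ be maximal monotone. The problem is to

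$$\text{find }x\in\mathcal S\text{ such that }0\in M_1x\text{ and }0\in M_2(Dx). \tag{19}$$

Suppose that $Ax=\mathbb E[\mathbf Ax]$ and $Dx=\mathbb E[\mathbf Dx]$, where $\mathbf A$ is a jointly measurable random mapping and $\mathbf D$ is a random bounded linear operator. Individual samples of $\mathbf A$ need not be continuous or pseudomonotone, and the sampled problems need not be solvable.

**Theorem 3.** *Let $A$ satisfy (A1), and let (19) have a solution. Suppose that, for some $p>1$,*

$$\mathbb E\|\mathbf D\|^p<\infty,\qquad\sup_{\|x\|\le R}\mathbb E\|\mathbf Ax\|^p<\infty\quad\forall R>0.$$

*Run Algorithm 1 with $T=(I+M_1)^{-1}$, $U=(I+M_2)^{-1}$, $G=I$, $s_n=1/n$ and (7). Use one fresh independent sample for each evaluation of $A$, $D$ and $D^*$. Then $x_n$ converges in norm, almost surely, to the minimum-norm solution of (19).*

**Proof.** The resolvents are nonexpansive, and their fixed points are the zeros of $M_1$ and $M_2$. Browder's demiclosedness principle gives (A2), and $\Gamma$ is the solution set of (19). We may assume that $p\le2$. Since $\mathbb E[\mathbf D^*v]=D^*v$ and $\|\mathbf D^*\|=\|\mathbf D\|$, condition (N) holds with $\Phi(t)=t^p$. Apply Remark 1 and Theorem 1. □

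## 5. Examples Showing Sharpness

A *method* is any measurable rule that chooses its next query, and its current approximation, from a random seed and the answers received so far. The first example adapts an argument of Bahadur and Savage [30]; see also Dembo and Peres [31].

**Theorem 4.** *Let $H_1=H_2=\mathbb R$, $\Omega=[-1,1]$, $T=U=G=I$ and $D=0$. No method converges in probability to a point of $\Gamma$ for every constant operator $A$ and all independent, identically distributed errors with $\mathbb E\xi=0$ and $\mathbb E|\xi|\le1$.*

**Proof.** Suppose that such a method exists, and let $x_n$ be its approximation after $n$ answers. A problem is specified by the law of one answer. If this law has mean $\mu\ne0$, then $A\equiv\mu$ and $\Gamma=\{-\operatorname{sgn}\mu\}$.

Put $\mu_0=0$, $\mu_k=(-1/4)^k$ for $k\ge1$, and $n_0=1$. Let $P_0$ be the point mass at $0$. Given $P_{k-1}$ and $n_{k-1}$, obtain $P_k$ by moving the mass

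$$\pi_k=\frac{2^{-k}}{10\,n_{k-1}}$$

from $0$ to $(\mu_k-\mu_{k-1})/\pi_k$. The law $P_k$ has mean $\mu_k$ and first absolute moment at most $\sum_j|\mu_j-\mu_{j-1}|=2/3$. Its errors are therefore admissible. Hence we can choose $n_k>n_{k-1}$ such that, under $P_k$,

$$\mathbb P\big(|x_{n_k}-(-1)^{k+1}|<\tfrac12\big)\ge0.9.$$

Let $P_\infty$ be the law obtained after all the moves. It has mean $0$ and is also admissible. The first $n_k$ answers under $P_k$ and $P_\infty$ can be coupled so that they differ with probability at most $n_k\sum_{j>k}\pi_j\le0.1$. Under $P_\infty$, each displayed event thus has probability at least $0.8$. Consequently,

$$\mathbb P(|x_{n_k}-x_{n_{k+1}}|>1)\ge0.6\quad\forall k,$$

and $\{x_n\}$ does not converge in probability. □

A convex function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ is either superlinear or bounded by a multiple of $t$. So Corollary 1 and Theorem 4 settle every convex moment condition.

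For the second example, we count the approximations of a method among its queries to $T$. This at most doubles the number of queries, and it changes nothing for Algorithm 1. Hiding information in rare large answers is a classical device [32].

**Theorem 5.** *Let $1<p\le2$, $\Omega=H_1=\ell^2$, $A=0$, $D=0$, $U=I$ and $G=I$. For every method there are a Lipschitz, $0$-demicontractive mapping $T$, with $I-T$ demiclosed at zero, and errors satisfying (N) with $\Phi(t)=t^p$, such that the query points $x_n$ satisfy, almost surely for all large $N$,*

$$\min_{n\le N}\|x_n-Tx_n\|^2\ge\frac{c_p}{N^{1-1/p}\log^5N}.$$

*Here $c_p>0$ depends only on $p$.*

**Proof.** *The mapping.* Write $\ell^2=Y_0\oplus Y_1\oplus Y_2\oplus\cdots$, with $\dim Y_0=\infty$ and $\dim Y_k=2^k$ for $k\ge1$. Let $x^{(k)}$ be the component of $x$ in $Y_k$. For $k\ge1$, fix an orthonormal basis $\{f_{k,j}\}$ of $Y_k$ and an index $j_k$. Put

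$$u_k=f_{k,j_k}/k,\qquad x^*=\sum_{k\ge1}u_k,\qquad b_k=k^{-2}2^{-k(1-1/p)},$$

$$m(x)=\frac12\Big(\sum_{k\ge1}b_k\min\Big\{\|x^{(k)}-u_k\|,\frac1{2k}\Big\}^2\Big)^{1/2}.$$

The unit ball of an infinite-dimensional normed space has a Lipschitz retraction onto its sphere [33]. Extend such a retraction of $Y_0$ by the identity outside the ball, and call the result $\mathcal R$. Put $Z(y,t)=t\mathcal R(y/t)$ for $t>0$, and $Z(y,0)=y$.

The mapping $\mathcal R-I$ is Lipschitz and vanishes outside the unit ball, so $Z$ is Lipschitz in $(y,t)$. Considering $\|y\|\ge t$ and $\|y\|<t$ separately gives

$$\|Z(y,t)\|=\max\{\|y\|,t\},\qquad\langle Z(y,t),y\rangle\ge\|Z(y,t)\|^2-2t^2.$$

Define the Lipschitz mapping $T$ by

$$x-Tx=Z(x^{(0)},m(x))+\sum_{k\ge1}b_k(x^{(k)}-u_k). \tag{20}$$

Its only fixed point is $x^*$. If $x_n-Tx_n\to0$, then every component of $x_n$ converges to that of $x^*$. Hence $I-T$ is demiclosed at zero.

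Put $E=\sum b_k\|x^{(k)}-u_k\|^2$. Since $m(x)^2\le E/4$ and $b_k\le1$,

$$\langle x-Tx,x-x^*\rangle\ge\|Z(x^{(0)},m(x))\|^2+E/2\ge\tfrac12\|x-Tx\|^2.$$

By (5), $T$ is $0$-demicontractive. Note also that $\|x-Tx\|\ge m(x)$.

*The noise.* At each query, draw fresh independent variables $B_k\in\{0,1\}$ with $\mathbb P(B_k=1)=2^{-k}$. Answer according to (20), with the $k$-th term of its last sum multiplied by $2^kB_k$. The error has mean zero, and Minkowski's inequality gives

$$(\mathbb E\|\xi\|^p)^{1/p}\le\sum_k2b_k2^{k(1-1/p)}\|x-x^*\|\le4\|x-x^*\|.$$

Thus (N) holds.

*The bound.* Choose the indices $j_k$ independently and uniformly at random. Fix $k$, and let $N_k=\lfloor2^k/k^2\rfloor$. Consider a modified run in which $B_k$ is replaced by $0$ and the $k$-th minimum in $m(x)$ is replaced by $1/(2k)$. This run is independent of $j_k$.

The $2^k$ possible values of $u_k$ are at mutual distance $\sqrt2/k$. So the $k$-th component of a query is within $1/(2k)$ of at most one of them. Outside an event of probability at most $2N_k2^{-k}\le2/k^2$, the following two statements therefore hold:

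- the first $N_k$ modified queries satisfy $\|x_n^{(k)}-u_k\|\ge1/(2k)$;
- the first $N_k$ draws of $B_k$ are zero.

In that case the modified and true runs agree up to time $N_k$, and

$$\min_{n\le N_k}\|x_n-Tx_n\|^2\ge\frac{b_k}{16k^2}.$$

By the Borel–Cantelli lemma, this holds almost surely for all large $k$. By Fubini's theorem, the same is true for some fixed choice of $\{j_k\}$. Given a large $N$, take the least $k$ with $N_k\ge N$. Then $k=O(\log N)$ and $2^k=O(N\log^2N)$, which gives the stated bound. □

## 6. Conclusions

The solution singled out in [5] can be computed in norm, almost surely, from a fixed number of noisy evaluations per iteration and with no further assumption on the operators. Any prescribed superlinear moment of the errors suffices, while a first moment does not. For cost operators that are Lipschitz on bounded sets, and errors with a moment of order $p\in(1,2]$, the residual exponent $1-1/p$ is attained and is optimal.

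The projection onto $\Omega$ is assumed to be exact. The rate concerns averaged residuals and does not bound $\|x_n-\bar x\|$. The lower bound uses the fixed point constraint, so it does not determine the best rate for the VIP alone.
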